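# Efficient Unitary $T$-designs from Random Sums: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Docter, Xu, Bouland and Hayden proved that the product of two exponentiated random sums is an approximate unitary $T$-design in diamond norm. Each sum has $O(T^2)$ terms, with nearly semicircular low moments and eigenbases drawn from very accurate $O(\log T)$-designs. They deduced that $\epsilon$-approximate $T$-designs on $n$ qubits can be generated with $\tilde O(T^2n^2\log(1/\epsilon))$ gates. We give short, self-contained proofs of both theorems, for $T$ up to a constant multiple of $2^{n/2}$. The diamond norm sees only parallel queries. In that model, a conjugation-invariant unitary is close to Haar as soon as its normalized trace is small, and no higher trace moment matters. One exponential therefore suffices, and the only Haar integrals we evaluate are first and second moments. An additional integration by parts reduces $T^2$ to $T$ in both theorems.

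## I. Introduction

A random unitary is a $T$-design if $T$ copies of it act on average like $T$ copies of a Haar random unitary. Local random circuits give approximate designs of size polynomial in $T$ and in the number $n$ of qubits [BHH16, Haf22]. Chen, Docter, Xu, Bouland and Hayden [CDX+24] lowered the dependence on $T$ to quadratic by exponentiating sums of independent random matrices.

Their analysis controls the first $T$ trace moments of a product of two exponentials. It involves a moment problem on the circle, two applications of the polynomial method, Weingarten asymptotics, two Lindeberg arguments, and a reduction from adaptive to parallel queries. The implementation adds Hamiltonian simulation and hashing. We show that their main theorems follow from three short lemmas.

### A. Our Results

Let $N=2^n$. The ensemble of [CDX+24] is

$$
W_2=e^{i\theta\tilde H}e^{i\theta\tilde H'},\qquad 
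\tilde H=\frac1{\sqrt m}\sum_{j=1}^m\tilde U_jD\tilde U_j^\dagger . \tag{1.1}
$$

Here $D$ is a fixed real diagonal matrix, the $\tilde U_j$ are i.i.d. approximate $q$-designs, and $\tilde H'$ is an independent copy of $\tilde H$.

**Theorem I.1 (Informal).** *Let $T\le c\,2^{n/2}$ for a sufficiently small constant $c$, and measure error in diamond norm.*

1. *Suppose that $\|D\|\le2$ and that the spectrum of $D$ has mean $0$ and variance $1$, up to $O(q/N)$. Then $W_2$ is a $T$-design with small constant error, for suitable $\theta=O(1)$, $m=O(T^2)$ and $q=O(\log T)$, when the $q$-designs have error $2^{-8nq}$. So is the single factor $e^{i\theta\tilde H}$.*
2. *An $\epsilon$-approximate $T$-design can be generated with $\tilde O(T^2n^2\log(1/\epsilon))$ two-qubit gates and no ancillas.*

Part 1 contains Theorem IV.1 of [CDX+24], and part 2 contains their Theorem I.1. Their range of $T$ comes from the requirement $\log T=O(n/\log n)$, so it lies inside ours for large $n$. The formal statements are Theorems IV.1 and IX.1 below. Appendix A replaces $T^2$ by $T$ in both parts. This also recovers their count of $\tilde O(Tn^2)$ random bits at constant error.

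### B. Overview of the Argument

Let $H$ be the sum in (1.1) with Haar random bases $U_j$ in place of the $\tilde U_j$. We prove

$$
e^{i\theta\tilde H}\ \approx\ e^{i\theta H}\ \approx\ U_{\rm Haar}.
$$

The first approximation is a Lindeberg exchange, as in [CDB+23, CDX+24]. The second needs only that $e^{i\theta H}$ is conjugation-invariant and nearly traceless. The choice of $\theta$ from a zero of a Bessel function is due to [CDX+24].

The closest later work is by Cui, Schuster, Mao, Huang and Brandão [CSM+25, Theorem 5]. They show that fixed local spectra, conjugated by a two-layer circuit of strong designs, give a diamond-norm design whenever the local traces are small. Thus the principle that the first trace governs parallel queries is already in their work. For reflections and $T=2$ it also appears in [Bri26, Proposition 1]. We contribute a direct symmetry proof of this principle, and the short route from it to the theorems of [CDX+24].

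Designs of size nearly linear in $T$ are now known from other ensembles [MPSY24, CBB+24, CHH+24, CSBH25]; see also [MH25, FLM+26, BH26]. We claim no record for the gate count. Those approaches use $T$-wise independent functions or permutations, or spectral gap estimates, and they do not address the ensemble (1.1). Our proof of part 2 uses none of these tools and no previously constructed design.

## II. Proof Sketch

### A. Designs from a Small Trace

Split the input state according to the set $S$ of basis labels being queried. A nearly traceless, conjugation-invariant unitary almost never returns a label in $S$. Once we discard the branch where it does, invariance under diagonal phases removes all coherence between different sets $S$. For fixed $S$, invariance under rotations of the complement makes the unitary act nearly as a uniformly random isometry out of $S$. This description does not depend on the ensemble, so it also describes a Haar unitary.

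### B. The Trace of an Exponentiated Sum

Removing one term from $H$ shows that the mean normalized trace $\varphi(t)$ of $e^{itH}$ nearly solves $\varphi'=-\varphi*\varphi$. This is the classical Schwinger–Dyson equation of the semicircle law. Its solution $J_1(2t)/t$ has a zero below $2$.

### C. Exchanging the Bases

One term of the sum acts on $T$ copies with strength $O(T/\sqrt m)$. When $m$ is a large multiple of $T^2$, matching $q$ moments therefore leaves an error $O(2^{-q})$ per term.

### D. Implementation

The same reasoning applies to a product of small rotations, which is already a circuit. Its trace decays geometrically with the number of factors, so no Hamiltonian simulation is needed.

## III. Preliminaries

### A. Notation

We write $\tau=\frac1N\operatorname{tr}$ for the normalized trace, $\|\cdot\|$ for the operator or Euclidean norm, and $\|\cdot\|_1$ for the trace norm. For a random vector or scalar, $\|u\|_{L^2}=(\mathbb E\|u\|^2)^{1/2}$. The unitaries $U,U_1,U_2,\dots$ are independent and Haar random. Implied constants are absolute, and $\tilde O$ hides powers of $\log 2T$.

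For a matrix $B$, let $B^{(T)}=\sum_{i=1}^TB_i$, where $B_i$ acts on the $i$th of $T$ registers. Then $(e^{iB})^{\otimes T}=e^{iB^{(T)}}$ and $\|B^{(T)}\|\le T\|B\|$.

### B. Definitions

**Definition III.1 (Approximate design).** For random unitaries $W,W'$, set

$$
\mathcal N_W[\rho]=\mathbb E\,W^{\otimes T}\rho\,W^{\dagger\otimes T},\qquad
d_T(W,W')=\tfrac12\|\mathcal N_W-\mathcal N_{W'}\|_\diamond .
$$

We call $W$ a *$\delta$-approximate $T$-design* if $d_T(W):=d_T(W,U)\le\delta$.

This is the formal definition of a parallel design in [CDX+24, Definition III.3]. To bound $d_T$, it suffices to consider pure inputs on the $T$ registers and a finite-dimensional reference. Identities on the reference are omitted. Discarding registers shows that $d_T$ is nondecreasing in $T$.

**Definition III.2 (Invariance).** A random unitary $W$ is *invariant* if $VWV^\dagger$ has the same law as $W$ for every fixed unitary $V$.

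### C. Standard Facts

**Vectors and states.** Writing $uu^\dagger-vv^\dagger=(u-v)u^\dagger+v(u-v)^\dagger$ gives

$$
\tfrac12\|\mathbb E\,uu^\dagger-\mathbb E\,vv^\dagger\|_1\le\|u-v\|_{L^2}\max\{\|u\|_{L^2},\|v\|_{L^2}\}. \tag{3.1}
$$

**Composition.** For independent $W,W'$, the invariance of Haar measure gives
$\mathcal N_{WW'}-\mathcal N_U=(\mathcal N_W-\mathcal N_U)\mathcal N_{W'}=(\mathcal N_W-\mathcal N_U)(\mathcal N_{W'}-\mathcal N_U)$. Hence

$$
d_T(WW')\le d_T(W),\qquad d_T(WW')\le2\,d_T(W)\,d_T(W'). \tag{3.2}
$$

**Second moments.** Let $M$ be traceless, $\sigma^2=\tau(MM^\dagger)$ and $K=UMU^\dagger$. Then $\mathbb EK=0$ and

$$
\mathbb E\,K\otimes K^\dagger=\frac{\sigma^2}{N^2-1}\,(N\cdot\mathrm{SWAP}-I). \tag{3.3}
$$

Indeed, the left side is a combination of $I$ and $\mathrm{SWAP}$, and its traces against these two operators fix the coefficients. Contracting indices gives, for fixed $B$,

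$$
\mathbb E\,KBK^\dagger=\sigma^2\,\frac{N^2\tau(B)I-B}{N^2-1},\qquad
\mathbb E|\tau(KB)|^2\le\frac{\sigma^2\|B\|^2}{N^2-1}. \tag{3.4}
$$

If $W$ is invariant, applying this to the traceless part of $W^\dagger$ gives

$$
\mathbb E\,W^\dagger BW=\lambda B+(1-\lambda)\tau(B)I,\qquad
\lambda=\lambda(W):=\frac{N^2\,\mathbb E|\tau(W)|^2-1}{N^2-1}\le\mathbb E|\tau(W)|^2. \tag{3.5}
$$

In particular $\lambda(U)=0$, and $\lambda$ is multiplicative over independent invariant factors.

**Duhamel's formula.** Let $\Delta_l=\{t\in[0,1]^{l+1}:\sum_jt_j=1\}$, with measure $dt_1\cdots dt_l$ of total mass $1/l!$. For linear maps $a,b$ and $k\ge1$,

$$
e^{a+b}=\sum_{l=0}^{k-1}\int_{\Delta_l}e^{t_la}\,b\,e^{t_{l-1}a}\cdots b\,e^{t_0a}\,dt
+\int_{\Delta_k}e^{t_k(a+b)}\,b\,e^{t_{k-1}a}\cdots b\,e^{t_0a}\,dt. \tag{3.6}
$$

**Efron–Stein inequality** [BLM13, Theorem 3.1]. Let $z,z_1,\dots,z_m$ be square-integrable functions of $m$ independent variables, where $z_j$ does not depend on the $j$th variable. Then $\mathbb E|z-\mathbb Ez|^2\le\sum_j\mathbb E|z-z_j|^2$.

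## IV. Technical Overview

Fix $\theta=1.9158\ldots$, half the first positive zero of the Bessel function $J_1$.

**Theorem IV.1 (Designs from random sums).** *There is an absolute constant $C$ with the following property. Let $0<\delta<1$ and $1\le T\le\delta\sqrt N/C$, and set*

$$
m=\lceil(CT/\delta)^2\rceil,\qquad q=\lceil\log_2(Cm/\delta)\rceil,\qquad\epsilon_q=2^{-8nq}.
$$

*Let the bases in (1.1) be i.i.d. $\epsilon_q$-approximate $q$-designs. Let $D$ be real diagonal, with*

$$
\|D\|\le2,\qquad|\tau(D)|\le2\cdot\frac{2q+4}N,\qquad|\tau(D^2)-1|\le4\cdot\frac{2q+4}N. \tag{4.1}
$$

*Then $e^{i\theta\tilde H}$ and $W_2$ are $\delta$-approximate $T$-designs.*

The last two conditions in (4.1) are the first two of the $q$ moment conditions imposed in [CDX+24]. The theorem follows from three lemmas.

**Lemma IV.2 (From a small trace to Haar).** *If $W$ is invariant, then*

$$
d_T(W)\le2\sqrt T\,\|\tau(W)\|_{L^2}+\frac{4T}{\sqrt N}.
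$$

**Lemma IV.3 (The trace is small).** *Let $D$ be traceless and Hermitian, with $\|D\|\le4$ and $\sigma^2=\tau(D^2)$. Let $H=m^{-1/2}\sum_{j=1}^mU_jDU_j^\dagger$. Then*

$$
\|\tau(e^{i\theta H})\|_{L^2}=O(\eta),\qquad\eta:=m^{-1/2}+N^{-1}+|\sigma^2-1|.
$$

**Lemma IV.4 (Exchanging one basis).** *Let $D$ be traceless and Hermitian, with $\|D\|\le4$. Let $K=UDU^\dagger$ and $\tilde K=\tilde UD\tilde U^\dagger$, where $\tilde U$ is an $N^{-8q}$-approximate $q$-design. For every fixed Hermitian $A$ and $0\le s\le1/(16T)$,*

$$
d_T\big(e^{i(A+sK)},e^{i(A+s\tilde K)}\big)\le2^{1-q}.
$$

### A. Structure of the Paper

Sections V–VII prove the three lemmas, independently of one another. Section VIII combines them. Section IX derives the gate count from Sections V and VII alone. Appendix A is needed only for the improvement from $T^2$ to $T$.

## V. From a Small Trace to the Haar Measure (Proof of Lemma IV.2)

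We may assume $2T\le N$, since otherwise the bound exceeds $1$. Fix a unit input vector $\psi$ and write $\psi=\sum_S\psi_S$. Here $\psi_S$ is the component on the basis strings $|x_1,\dots,x_T\rangle$ with $\{x_1,\dots,x_T\}=S$. Thus $|S|\le T$ and $\sum_S\|\psi_S\|^2=1$.

Let $P_S=\sum_{x\in S}|x\rangle\langle x|$ and $Q_S=I-P_S$. Split $W^{\otimes T}\psi_S$ into the orthogonal parts

$$
v_S=(Q_SW)^{\otimes T}\psi_S,\qquad e_S=(I-Q_S^{\otimes T})\,W^{\otimes T}\psi_S .
$$

**Step 1: the outputs avoid $S$.** We have $I-Q_S^{\otimes T}\preceq P_S^{(T)}$, and $P_S$ fixes $\psi_S$ on each register. So (3.5) gives

$$
\mathbb E\|e_S\|^2\le T\Big(\lambda+(1-\lambda)\frac{|S|}N\Big)\|\psi_S\|^2\le\beta^2\|\psi_S\|^2,
\qquad\beta^2:=T\max\{\lambda,0\}+\frac{T^2}N. \tag{5.1}
$$

**Step 2: different sets do not interfere.** We claim that

$$
\mathbb E\,e_{S'}^\dagger e_S=0\quad\text{and}\quad\mathbb E\,v_Sv_{S'}^\dagger=0\qquad\text{for }S\ne S'. \tag{5.2}
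$$

Taking adjoints if necessary, assume there is some $x\in S\setminus S'$. Let $F$ multiply $|x\rangle$ by a phase $z$ and fix the other basis vectors. Then $F^{\dagger\otimes T}\psi_{S'}=\psi_{S'}$, while $F^{\dagger\otimes T}\psi_S$ is a polynomial in $\bar z$ with no constant term. Also $F$ commutes with $Q_S$ and $Q_{S'}$, and $Q_SF=Q_S$.

The substitution $W\mapsto FWF^\dagger$ preserves the law of $W$, and acts by

$$
\begin{aligned}
e_S&\mapsto F^{\otimes T}(I-Q_S^{\otimes T})W^{\otimes T}F^{\dagger\otimes T}\psi_S,&\qquad e_{S'}&\mapsto F^{\otimes T}e_{S'},\\
v_S&\mapsto(Q_SW)^{\otimes T}F^{\dagger\otimes T}\psi_S,&v_{S'}&\mapsto F^{\otimes T}v_{S'}.
\end{aligned}
$$

Both $e_{S'}^\dagger e_S$ and $v_Sv_{S'}^\dagger$ become polynomials in $\bar z$ with no constant term. Averaging $z$ over the unit circle proves (5.2).

Put $v=\sum_Sv_S$. By (5.1) and (5.2), $\|W^{\otimes T}\psi-v\|_{L^2}\le\beta$ and $\|v\|_{L^2}\le1$. Hence (3.1) gives

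$$
\tfrac12\Big\|\mathcal N_W[\psi\psi^\dagger]-\sum_S\mathbb E\,v_Sv_S^\dagger\Big\|_1\le\beta. \tag{5.3}
$$

**Step 3: each set sees a random isometry.** Regard $B=Q_SWP_S$ as a map from $\mathbb C^S$ to $\mathbb C^{S^c}$. Since $|S|\le|S^c|$, it is an isometry times $R=(B^\dagger B)^{1/2}$, where $0\preceq R\preceq I$. Conjugating $W$ by a unitary of $\mathbb C^{S^c}$ multiplies $B$ on the left by that unitary. So $B$ has the law of $V_SR$, where $V_S:\mathbb C^S\to\mathbb C^{S^c}$ is a Haar random isometry independent of $R$.

Since $(1-r)^2\le1-r^2$ on $[0,1]$,

$$
\|V_S^{\otimes T}\psi_S-(V_SR)^{\otimes T}\psi_S\|^2\le\|\psi_S\|^2-\|R^{\otimes T}\psi_S\|^2=\|e_S\|^2 .
$$

Define $\omega_S=\mathbb E\,V_S^{\otimes T}\psi_S\psi_S^\dagger V_S^{\dagger\otimes T}$. Then (3.1) and (5.1) give $\frac12\|\mathbb E\,v_Sv_S^\dagger-\omega_S\|_1\le\beta\|\psi_S\|^2$. Summing over $S$ and using (5.3),

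$$
\tfrac12\Big\|\mathcal N_W[\psi\psi^\dagger]-\sum_S\omega_S\Big\|_1\le2\beta\le2\sqrt T\,\|\tau(W)\|_{L^2}+\frac{2T}{\sqrt N}.
$$

The state $\sum_S\omega_S$ does not depend on the law of $W$. A Haar unitary is invariant and has $\beta=T/\sqrt N$, so its output is within $2T/\sqrt N$ of the same state. The triangle inequality finishes the proof. $\square$

## VI. The Trace of One Exponentiated Sum (Proof of Lemma IV.3)

All estimates are uniform in $t\in[0,2]$. Separate the first term by writing $H=A+K/\sqrt m$ with $K=U_1DU_1^\dagger$, and set

$$
z(t)=\tau(e^{itH}),\qquad w(t)=\tau(e^{itA}),\qquad\varphi(t)=\mathbb E\,z(t).
$$

These have modulus at most $1$, and $K$ is independent of $A$. By (3.6) with $k=2$, in operator norm,

$$
e^{itH}=e^{itA}+\frac i{\sqrt m}\int_0^te^{i(t-r)A}Ke^{irA}\,dr+O(1/m). \tag{6.1}
$$

**Fluctuations.** Taking the trace gives $z-w=it\,m^{-1/2}\tau(Ke^{itA})+O(1/m)$. By (3.4), $\|z-w\|_{L^2}=O(\eta/\sqrt m)$. The same holds whichever term is removed, so Efron–Stein yields

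$$
\|z-\varphi\|_{L^2}=O(\eta),\qquad\text{and hence}\qquad\|w-\varphi\|_{L^2}=O(\eta). \tag{6.2}
$$

**The mean.** By symmetry among the terms, $\varphi'(t)=i\sqrt m\;\mathbb E\,\tau(Ke^{itH})$. Insert (6.1). The first term vanishes because $\mathbb EK=0$. For the second, (3.4) gives $\mathbb E\,KBK=\tau(B)I+O(\eta)$ for every fixed unitary $B$. Using (6.2),

$$
\varphi'(t)=-\int_0^t\mathbb E\,[w(t-r)w(r)]\,dr+O(\eta)=-(\varphi*\varphi)(t)+O(\eta),
$$

where $(f*g)(t)=\int_0^tf(t-r)g(r)\,dr$. Now let $C_k$ be the Catalan numbers and

$$
b(t)=\frac{J_1(2t)}t=\sum_{k\ge0}(-1)^kC_k\frac{t^{2k}}{(2k)!}.
$$

The recursion $C_{k+1}=\sum_{j=0}^kC_jC_{k-j}$ says exactly that $b'=-b*b$. So $g=\varphi-b$ satisfies $g(0)=0$ and $g'=-g*(\varphi+b)+O(\eta)$. Since $\varphi+b$ is bounded on $[0,2]$, integrating gives

$$
|g(t)|\le O(\eta)+O(1)\int_0^t|g(r)|\,dr.
$$

Grönwall's inequality yields $g=O(\eta)$. As $b(\theta)=0$, we get $\varphi(\theta)=O(\eta)$, and (6.2) completes the proof. $\square$

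## VII. A Matrix Lindeberg Step (Proof of Lemma IV.4)

At first let $K,\tilde K$ be any random Hermitian matrices of norm at most $4$, and let $s\ge0$. Let $\mu_l$ be the sum of the absolute values of the entries of $\mathbb EK^{\otimes l}-\mathbb E\tilde K^{\otimes l}$. Suppose $L$ is an $l$-linear map into a normed space, with $\|L(B_1,\dots,B_l)\|\le M\prod_j\|B_j\|$. Expanding each argument in matrix units gives

$$
\|\mathbb E\,L(K,\dots,K)-\mathbb E\,L(\tilde K,\dots,\tilde K)\|\le M\mu_l. \tag{7.1}
$$

Conjugation by $(e^{i(A+sK)})^{\otimes T}$ is the superoperator $e^{a+b}$, where

$$
a=i[A^{(T)},\,\cdot\,],\qquad b=is[K^{(T)},\,\cdot\,].
$$

Expand it by (3.6). Every exponential that appears has diamond norm $1$, and $\|[B^{(T)},\,\cdot\,]\|_\diamond\le2T\|B\|$ for any matrix $B$. So the term of order $l$ is $l$-linear in $K$, with $M=(2sT)^l/l!$. The remainder has diamond norm at most $(8sT)^k/k!$. Subtracting the same expansion for $\tilde K$ gives

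$$
d_T\big(e^{i(A+sK)},e^{i(A+s\tilde K)}\big)\le\frac{(8sT)^k}{k!}+\frac12\sum_{l=1}^{k-1}\frac{(2sT)^l}{l!}\,\mu_l. \tag{7.2}
$$

Now take $K,\tilde K$ as in the lemma. For $l\le q$, apply the design property to $D^{\otimes l}$, which has trace norm at most $(4N)^l$. Each of the $N^{2l}$ entries of $\mathbb EK^{\otimes l}-\mathbb E\tilde K^{\otimes l}$ then has modulus at most $2N^{-8q}(4N)^l$. As $N\ge2$,

$$
\mu_l\le2(4N^{-5})^q\le2(4N)^{-q}. \tag{7.3}
$$

With $k=q$ and $sT\le1/16$, the right side of (7.2) is at most $2^{-q}+e^{1/8}(4N)^{-q}\le2^{1-q}$. $\square$

## VIII. Proof of Theorem IV.1

Replace $D$ by $D-\tau(D)I$. This changes the unitaries only by a global phase. By (4.1), the new $D$ is traceless, has norm at most $4$, and satisfies $|\tau(D^2)-1|=O(q/N)$.

Replace $\tilde U_j$ by $U_j$ one index at a time. At each step, condition on the other $m-1$ terms and apply Lemma IV.4 with $s=\theta/\sqrt m$. This is at most $1/(16T)$ when $C\ge32$. We obtain

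$$
d_T(e^{i\theta\tilde H},e^{i\theta H})\le m\,2^{1-q}\le2\delta/C .
$$

The unitary $e^{i\theta H}$ is invariant. The hypothesis $CT/\delta\le\sqrt N$ gives $m\le N$ and $q\le2n=O(\sqrt N)$. Lemmas IV.2 and IV.3 therefore give

$$
d_T(e^{i\theta H})=O\Big(\sqrt{\frac Tm}+\frac{q\sqrt T}N+\frac T{\sqrt N}\Big)=O(\delta/C).
$$

The implied constant does not depend on $C$. For large $C$ we conclude that $d_T(e^{i\theta\tilde H})\le\delta$. By (3.2), $d_T(W_2)\le\delta$ as well. $\square$

## IX. Implementation

As in [CDX+24], we count arbitrary two-qubit gates with no geometric constraint.

**Theorem IX.1 (Algorithm).** *There is an absolute constant $c>0$ such that, for $1\le T\le c\sqrt N$ and $0<\epsilon\le1/2$, an $\epsilon$-approximate $T$-design is generated by an efficiently samplable circuit on $n$ qubits with $\tilde O(T^2n^2\log(1/\epsilon))$ gates.*

The circuit multiplies the exponentials of the individual terms, instead of exponentiating their sum. Let $Z$ be the Pauli $Z$ operator on the first qubit, and let $K=UZU^\dagger$.

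### A. Products of Small Rotations

**Lemma IX.2.** *Let $T\le\sqrt N/100$, $0<s\le1/2$ and $m=\lceil s^{-2}\ln(1024T)\rceil$. Suppose a random Hermitian matrix $\tilde K$ satisfies*

$$
d_T(e^{isK},e^{is\tilde K})\le\frac1{8m}. \tag{9.1}
$$

*Then the product of $m\lceil\log_2(1/\epsilon)\rceil$ independent copies of $e^{is\tilde K}$ is an $\epsilon$-approximate $T$-design.*

*Proof.* Since $\tau(e^{isK})=\cos s$, we have $0\le\lambda(e^{isK})\le\cos^2s\le e^{-s^2}$. The product $W$ of $m$ independent copies of $e^{isK}$ is therefore invariant, with $0\le\lambda(W)\le1/(1024T)$. By (3.5), $\mathbb E|\tau(W)|^2\le\lambda(W)+N^{-2}$. Lemma IV.2 now gives

$$
d_T(W)\le\frac1{16}+\frac{6T}{\sqrt N}\le\frac18.
$$

Replacing the $m$ factors one at a time adds at most $1/8$, by (9.1). By (3.2), a product of $r$ independent $\frac14$-approximate designs has error at most $2^{-r}$. This last step is the amplification used in [OSP23, CDX+24]. $\square$

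### B. Proof of Theorem IX.1

We apply Lemma IX.2 twice. The first application supplies the low-order designs for the second.

**Low-order designs.** We use random Pauli rotations, which Haah, Liu and Tan [HLT24] analyzed through a spectral gap. Here the angle is small and fixed up to sign. Let $P$ be uniform among the $N^2$ Pauli strings, so that $\mathbb E\,P\otimes P=\mathrm{SWAP}/N$. With an independent uniform sign, put

$$
\tilde K=\pm\frac N{\sqrt{N^2-1}}\,\big(P-\tau(P)I\big).
$$

By (3.3), $\tilde K$ and $K$ have the same second moment. Both laws are symmetric under negation, so $\mu_1=\mu_2=\mu_3=0$. By (7.2) with $A=0$ and $k=4$, the left side of (9.1) is at most $(8sT)^4/24$. Thus (9.1) holds for $s^{-2}=4096\,T^4\ln(1024T)$.

A Pauli rotation takes $O(n)$ gates, using single-qubit basis changes and a CNOT ladder. Sampling it takes $2n+1$ random bits. So for $T\le\sqrt N/100$ we obtain an $\epsilon$-approximate $T$-design from

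$$
O\big(nT^4\log^2(2T)\log(1/\epsilon)\big) \tag{9.2}
$$

gates and random bits.

**High-order designs.** Now take $s=1/(16T)$, so that $m=O(T^2\log2T)$, and let $q=\lceil\log_2(16m)\rceil=O(\log2T)$. For small enough $c$, both $T$ and $q$ are at most $\sqrt N/100$. By (9.2), an $N^{-8q}$-approximate $q$-design $\tilde U$ costs $O(n^2q^5\log^2q)=\tilde O(n^2)$ gates and random bits.

Put $\tilde K=\tilde UZ\tilde U^\dagger$. Lemma IV.4 with $A=0$ gives (9.1). Each factor $e^{is\tilde K}=\tilde Ue^{isZ}\tilde U^\dagger$ costs $\tilde O(n^2)$ gates, and there are $\tilde O(T^2\log(1/\epsilon))$ factors. $\square$

## X. Discussion

The proof is short because it stays within the parallel model in which the two main theorems of [CDX+24] are stated. Their argument passes through statements about adaptive queries, where higher trace moments do matter. For example, $UZU^\dagger$ is a $4T/\sqrt N$-approximate $T$-design by Lemma IV.2, yet two sequential queries reveal that it squares to the identity. We have not reproved those adaptive statements or their solution of the unitary moment problem. It would be interesting to find an equally direct treatment of adaptive queries to the product of two exponentials.

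## Appendix A: From $T^2$ to $T$

Section VII used the worst-case bound $\|K^{(T)}\|\le4T$. On vectors that are low-degree polynomials in $K$, the mean-square size of $K^{(T)}$ is only of order $\sqrt T$. Throughout this appendix $T\le N$, and $K,\tilde K$ are as in Lemma IV.4.

**Lemma A.1.** *Let $\kappa=23\sqrt T$. If the vector $f$ is a polynomial of degree less than $l$ in the entries of $K$, then $\|K^{(T)}f\|_{L^2}\le l\kappa\|f\|_{L^2}$.*

*Proof.* For a Pauli string $P$, let $\partial_P$ be the derivative along the flow $K\mapsto e^{itP}Ke^{-itP}$. The flow preserves the law of $K$, so $\partial_P$ is skew-adjoint on the finite-dimensional subspace of $L^2$ given by polynomials of degree at most $l$. Along the flow, such a polynomial has frequencies in $[-2l,2l]$. Hence $\partial_P$ has norm at most $2l$ on this subspace.

Let $\mathbb E_P$ be the average over all Pauli strings, and set $Y_P=\partial_PK^{(T)}=(i[P,K])^{(T)}$, which is Hermitian. As $K$ is traceless, $\mathbb E_P[P,[P,K]]=2K$. Therefore

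$$
K^{(T)}=-\tfrac12\,\mathbb E_P\,\partial_PY_P .
$$

Expand $Y_P^2$ over pairs of registers. Each of the $T$ diagonal terms has norm at most $64$. Each other term has average of norm at most $64/N$, because $\mathbb E_P\,P\otimes P=\mathrm{SWAP}/N$. So $\mathbb E_PY_P^2\preceq128\,T\,I$ for every value of $K$.

Put $h=K^{(T)}f$. Integration by parts and Cauchy–Schwarz give

$$
\|h\|_{L^2}^2=\tfrac12\,\mathbb E_P\big[\langle\partial_Ph,Y_Pf\rangle_{L^2}+\langle Y_Ph,\partial_Pf\rangle_{L^2}\big]
\le2l\sqrt{128\,T}\;\|h\|_{L^2}\|f\|_{L^2}.
$$

Since $2\sqrt{128}<23$, the lemma follows. $\square$

**Lemma A.2.** *If $q=2k$ and $0\le s\le1/(100\sqrt T)$, then for every fixed Hermitian $A$,*

$$
d_T\big(e^{i(A+sK)},e^{i(A+s\tilde K)}\big)\le3\cdot2^{-k}.
$$

*Proof.* Expand to order $k$ as in Section VII. Since $sT\le N$, (7.3) bounds the second term of (7.2) by $e\,4^{-k}$. It remains to bound the two remainders on a pure input $\psi\psi^\dagger$.

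In the remainder of (3.6), the leftmost exponential preserves the trace norm, so we may drop it. Expanding the $k$ commutators leaves $2^k$ terms of the form $\pm(is)^kfg^\dagger$. Here $f$ and $g$ arise from $\psi$ by $l$ and $k-l$ applications of $K^{(T)}$, interleaved with fixed unitaries. There are $\binom kl$ terms for each $l$.

Iterating Lemma A.1 gives $\|f\|_{L^2}\le l!\,\kappa^l$. Moreover $\|f\|^2$ is $2l$-linear in $K$, with $M=T^{2l}$. By (7.1) and (7.3), replacing $K$ by $\tilde K$ changes its mean by at most $T^{2l}\mu_{2l}\le1$. So $\|f\|_{L^2}\le\sqrt2\,l!\,\kappa^l$ for both ensembles, and similarly for $g$.

By Cauchy–Schwarz and $s\kappa\le1/4$, each remainder has expected trace norm at most

$$
\frac{s^k}{k!}\sum_{l=0}^k\binom kl\,2\,l!\,(k-l)!\,\kappa^k=2(k+1)(s\kappa)^k\le2\cdot2^{-k}.
$$

The distance is therefore at most $2\cdot2^{-k}+e\,4^{-k}\le3\cdot2^{-k}$. $\square$

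**Corollary A.3.** *After adjusting the absolute constants, the following hold.*

1. *Theorem IV.1 holds with $m=\lceil C^2T/\delta^2\rceil$ and $q=2\lceil\log_2(Cm/\delta)\rceil$.*
2. *Theorem IX.1 holds with $\tilde O(Tn^2\log(1/\epsilon))$ gates and random bits.*

*Proof.* Use Lemma A.2 in place of Lemma IV.4. In Section VIII, $s=\theta/\sqrt m\le1/(100\sqrt T)$ once $C\ge200$, and the exchanges cost at most $3\delta/C$. We still have $\sqrt{T/m}\le\delta/C$ and $q=O(n)$, so the rest is unchanged.

For the high-order designs in Section IX, take $s=1/(100\sqrt T)$ and $q=2\lceil\log_2(24m)\rceil$. Then (9.1) holds with $m=O(T\log2T)$, and each factor still costs $\tilde O(n^2)$ gates and random bits. $\square$
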